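# Polynomial-Time Computation of Operating Points for Circuits of Monotone Resistors and Transistors without a Feedback Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Nielsen and Willson showed that a circuit of resistors, diodes and Ebers–Moll transistors has at most one operating point unless it contains a certain two-transistor feedback structure. We show that the same topological condition makes the operating point computable in polynomial time, for any number of transistors. We assume that the scalar device laws are efficiently computable, with slopes in $[1/\kappa,\kappa]$ and offsets at most $\kappa$, and that the current ratios are at most $1-1/\kappa$. The time to reach accuracy $\varepsilon$ is then polynomial in the size of the circuit, $\log\kappa$ and $\log(1/\varepsilon)$. With ideal diodes and junctions, linear resistors, and sources with internal resistance, an exact operating point is found from rational data.

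The proof rests on a structure theorem. Every such circuit splits along cuts of at most three nodes into pieces that have a common base, have a common collector–emitter pair, are planar up to resistive parts, or have at most three transistors. Recent fixed-point algorithms for the $\ell_1$ and $\ell_\infty$ norms solve the pieces, and a simultaneous bisection of all cuts combines them.

## 1. Introduction

The operating points of a network of monotone resistors are the zeros of a monotone operator [1]. They can therefore be computed by splitting methods [2, 3], and in polynomial time by convex optimization [4]. Transistors are not monotone, so a single one voids these guarantees. Quan, Evens, Sepulchre and Patrinos [5] showed that the Ebers–Moll transistor is angle-bounded, and deduced that the Chambolle–Pock algorithm solves a common-emitter amplifier. Their result concerns one transistor with leakage, whose load resistances obey inequalities tied to that leakage. It raises the question of which transistor circuits can be solved efficiently, whatever their size and parameter values.

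For uniqueness, the corresponding question has a classical answer. Nielsen and Willson [6] proved that multiple operating points require a *feedback structure*: two transistors that become cross-coupled, as in a flip-flop, when the other elements are suitably opened or shorted. Uniqueness alone does not give an efficient algorithm. With piecewise linear laws it leads to a P-matrix linear complementarity problem, for which no polynomial algorithm is known to us. The bounds for interior-point methods depend on a matrix parameter that can be exponentially large [7].

Some subclasses are within reach of existing tools. The equations of the common-base circuits of Sandberg and Willson [8] are diagonally dominant. Such equations are covered by the recent polynomial algorithms for nonexpansive maps in $\ell_1$ [9, 10] and in $\ell_\infty$; the latter is due to OpenAI, see [11]. Diagonal dominance fails already for a cascade of common-emitter stages, whose gain can grow exponentially with its length.

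This paper treats the entire Nielsen–Willson class. It contains three results.

1. We classify the circuits without a feedback structure that have no cut of at most three nodes and at least four transistors on distinct terminal sets (Theorem 3.2). This gives a decomposition of every circuit in the class (Theorem 3.4).
2. For efficiently computable laws with slopes bounded above and away from zero, we compute the operating point in polynomial time (Theorem 2.3). The slope bounds, the transistor gains and the accuracy enter only through their logarithms.
3. We extend the result to multi-valued passive laws, when sources have internal resistance and the two junctions of each transistor share one law. For rational piecewise linear laws the solution is exact, and no leakage is needed (Corollary 5.3).

The polynomial has high degree, and the algorithm is not meant as a practical replacement for splitting. Resistors with a negative-resistance region, which [5] allows, are not covered.

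For two transistors, the graph problem is the three-path problem solved by Yu [12]. We do not use his characterization: additional transistors force a simpler answer, which we obtain by a maximal-component argument in the style of Tutte [13]. The refinement scheme is related to the selective refinement of Fan and Kim [14] and to the counting of dyadic boxes in [15].

### 1.1. Notation

The maximum norm is written $\|\cdot\|$. Let $\mathcal C$ be the set of $1\times1$ and $2\times2$ matrices with nonpositive off-diagonal entries and positive column sums. For $K\ge2$, let $\mathcal C_K$ consist of those with column sums at least $1/K$ and diagonal entries at most $K$. A map $F$ is *$K$-regular* if, for all $x,x'$, there is $Y\in\mathcal C_K$ with
$$F(x)-F(x')=Y(x-x').$$
It suffices to check points that differ in one coordinate. Convex combinations of $K$-regular maps are $K$-regular.

A node set is *connected* if it induces a connected subgraph. It is a *cut* if deleting it disconnects the graph. It *separates* $X$ from $Y$ if it meets every path between them, possibly at an end. A *block* is a maximal connected subgraph without a cut node. Paths may consist of one node, and disjoint means node-disjoint.

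## 2. Transistor circuits and feedback structures

A circuit has $n$ nodes, with potentials $v$, and $m$ elements. A *resistor* on nodes $a,b$ carries the current $y=F(x)$ from $a$ to $b$, where $x=v_a-v_b$. Sources are included by allowing $F(0)\ne0$.

A *transistor* has three distinct terminals $a,b,c$, of which $b$ is the *base*. With $x=(v_a-v_b,\,v_c-v_b)$, the currents $y=F(x)$ enter at $a$ and $c$ and leave at $b$. The Ebers–Moll law is
$$F(x)=\begin{pmatrix}1&-\alpha_R\\-\alpha_F&1\end{pmatrix}\begin{pmatrix}f_1(x_1)\\f_2(x_2)\end{pmatrix}.\tag{1}$$
Replacing $f_j(t)$ by $-f_j(-t)$ exchanges PNP and NPN devices, so both may occur.

After one node is grounded, the *nodal map* $A$ gives the total current leaving each other node. An *operating point* is a zero of $A$.

The graph $G$ of the circuit has an edge for each resistor and a triangle for each transistor. The edges $ba$ and $bc$ are its *junctions*, and $ac$ is its *channel*. The subgraph of resistors and junctions is denoted by $G_0$.

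**Definition 2.1.** A *linkage* between two triples of nodes is a set of three disjoint paths in $G$ from one triple to the other. A *feedback structure* is a linkage between two different transistors in which the bases lie on different paths. A circuit without one is *feedback-free*.

This is the condition of [6], written in terms of paths; see also Remark 4.2. In a feedback-free circuit, each linkage between transistors consists of a *base path* and two other paths, called *rails*. Contracting a connected node set preserves the condition, if transistors with merged terminals are regarded as resistors.

**Assumption 2.2.** The circuit is connected and feedback-free, and an integer $\kappa\ge2$ is given such that:

1. Every transistor has the form (1), with rational $\alpha_F,\alpha_R\in[0,1-1/\kappa]$.
2. Every resistor law and junction law $f$ has slopes in $[1/\kappa,\kappa]$ and satisfies $|f(0)|\le\kappa$.
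3. These laws can be evaluated at rational points, to any number of bits, in polynomial time.

Let $\ell$ be the binary length of the topology, the current ratios and $\kappa$.

**Theorem 2.3.** *Under Assumption 2.2 there is a unique operating point $v^\star$. A vector $v$ with $\|v-v^\star\|\le\varepsilon$ can be computed in time polynomial in $\ell$ and $\log(1/\varepsilon)$.*

The proof is completed in Section 5. It uses three known results. The first is the augmenting form of Menger's theorem.

**Proposition 2.4** ([16]). *Suppose that no two nodes separate $X$ from $Y$, and let two disjoint paths from $X$ to $Y$ be given. Then there are three disjoint paths from $X$ to $Y$ whose first nodes include the given first nodes and whose last nodes include the given last nodes. If the given paths meet $Y$ only at their last nodes, the new ones can be chosen likewise.*

The second is a case of the two-paths theorem.

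**Proposition 2.5** ([17]). *Let $C$ be a cycle of length at least four in a graph with no cut of at most three nodes. Suppose that there are no two disjoint paths that meet $C$ only at their ends, with the four ends alternating on $C$. Then the graph has a plane drawing in which $C$ bounds a face.*

The third concerns fixed points.

**Proposition 2.6** ([9, 10] for $r=1$; [11, Thm. 4.1] for $r=\infty$). *Let $f:[0,1]^d\to[0,1]^d$ be a $(1-\sigma)$-contraction in $\ell_r$ that can be evaluated in polynomial time. A point with $\|f(x)-x\|_r\le\delta$ can be found in time polynomial in $d$, $\log(1/\sigma)$ and $\log(1/\delta)$.*

For $r=\infty$, evaluation to any prescribed precision suffices; see also [18, Lemma 4]. Indeed, each approximate answer can be moved, coordinatewise, to the nearest value consistent with the earlier answers, and the error bound is preserved.

Proposition 2.6 also gives approximate fixed points of an $\ell_r$-nonexpansive map $f:\mathbb R^d\to\mathbb R^d$ that has a fixed point of $\ell_r$-norm at most $\rho$. The fixed point of $(1-\sigma)f$ has norm at most $2\rho$, and its residual for $f$ is $O(\sigma\rho)$. It remains the fixed point after composing with the projection onto $[-2\rho,2\rho]^d$.

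## 3. Structure of feedback-free circuits

This section uses only the graph and the positions of the bases.

### 3.1. Circuits without small cuts

We first show that a base path is never needed by the rails of another transistor.

**Lemma 3.1.** *In a feedback-free circuit, let $R$ be the base path of a linkage between transistors $T$ and $T'$. Every transistor $U$ that is linked to $T$ has a linkage to $T$ whose rails avoid $R$.*

*Proof.* We may assume $U\ne T,T'$. Follow a linkage from $U$ to $T$ until each path first meets the given linkage. Call the resulting paths *legs* and their last nodes *feet*. If the feet lie on three different paths, continuing along these paths to $T$ proves the claim.

Next, suppose that two feet $u_1,u_2$ lie on a path $X$, in this order from $T$, and that the third foot $u_3$ lies on a path $Y$. Let $Z$ be the remaining path. Continue from $u_1$ and $u_3$ directly to $T$. Continue from $u_2$ to $T'$, across an edge of $T'$, and back along $Z$. This links $U$ to $T$. The symmetric construction links $U$ to $T'$, with the roles of $u_1$ and $u_2$ exchanged.

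If $R$ were $X$ or $Z$, the legs ending at $u_1$ and $u_2$ would both have to start at the base of $U$. Hence $R=Y$, and the first linkage is as required.

Finally, suppose that all feet lie on one path $X$, with ends $x_0,x_1$. Let $W$ be the union of the other two paths. The outer legs extend along $X$ to disjoint paths from $U$ to $x_0$ and $x_1$. By Proposition 2.4, there are three disjoint paths from $U$ to $x_0$, $x_1$ and $W$, meeting $W\cup\{x_0,x_1\}$ only at their ends.

Join the first two by an edge of $U$, and use the result in place of $X$. Now two feet lie on the new path and one lies on $W$. By the previous case, the base path lies in $W$, so it is still $R$, and the required linkage exists. ∎

**Theorem 3.2.** *Consider a feedback-free circuit with no cut of at most three nodes. Suppose that it has at least four transistors, no two with the same terminal set. Then one of the following holds.*

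1. *All transistors have the same base.*
2. *All channels have the same ends.*
3. *The bases are distinct, and $G$ has a plane drawing in which all channels lie on one facial cycle. This cycle has length at least four and contains no base.*

*Proof.* Assume that the first two alternatives fail. Since $G$ is 3-connected, any two transistors are linked.

*Step 1: a maximal base set.* Call a node set $B$ a *base set* if it is connected, it contains all bases and no other terminal, and all channels lie in one block of $G-B$.

To construct one, fix a transistor $T$. While some $T'$ has a different base, contract the base path of a linkage between $T$ and $T'$. By Lemma 3.1, the only terminals on this path are bases, and every transistor remains linked to $T$. At the end, every channel is joined to that of $T$ by two disjoint paths avoiding the contracted nodes. These nodes therefore form a base set.

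Let $B$ be a maximal base set and $H=G-B$. Any component of $H$ minus the block of the channels would be adjacent to $B$, and could be added to it. So $H$ is a block, with at least three nodes. For $X\subseteq B$, let $N(X)$ be its set of neighbors in $H$.

*Step 2: separation.* We claim:

> (★) If $X,Y\subseteq B$ are disjoint and connected, and each contains a base, then two nodes separate $N(X)$ from $N(Y)$ in $H$.

Enlarge $X,Y$ to a partition of $B$ into connected sets, and contract them to adjacent nodes $x,y$. Any two transistors are still linked. Let $T,T'$ have bases $x,y$. Their channels are joined by two disjoint paths in $H$.

If (★) fails, Proposition 2.4 gives three disjoint paths in $H$. They start at the channel of $T$ and at some $h\in N(X)$, and they end at the channel of $T'$ and at some $h'\in N(Y)$. Adding $xh$ and $h'y$ gives a linkage between $T$ and $T'$. Its base path passes through $h$. By Lemma 3.1, adding this path to $B$ gives a larger base set, a contradiction.

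*Step 3: the bases.* Let $z\in B$, let $Y$ be a component of $B-z$, and put $X=B\setminus Y$. Suppose that both $X$ and $Y$ contain a base, and let $p,q$ be the nodes given by (★). Then $\{z,p,q\}$ separates $Y$ from $X\cup N(X)$ in $G$. As it is not a cut, $X=\{z\}$ and $N(X)=\{p,q\}$.

Consequently, each base $b$ has exactly two neighbors in $H$, and $B-b$ is connected. Different transistors thus have different bases. Moreover, for every $z\in B$, the bases other than $z$ lie in one component of $B-z$. So all bases lie in one 2-connected block $B_0$ of $B$.

For $z\in B_0$, let $D_z$ consist of $z$ and the components of $B-B_0$ attached to $z$. These sets partition $B$, and $D_b=\{b\}$ for every base $b$.

*Step 4: $H$ is a cycle.* Take four bases. By 2-connectivity, at least two of their three pairings are realized by disjoint paths in $B_0$. Number the bases so that these pairings are $12|34$ and $14|23$. Regard their channels $e_1,\dots,e_4$ as distinct, possibly parallel, edges.

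By (★), each pairing gives a partition of the edges of $H$ into two sides that share only a pair of nodes. Call these pairs $S$ and $S'$. The common refinement has four parts $H_i\ni e_i$.

Each part shares at least two nodes with the rest of $H$. A node of $S\cap S'$ lies in at most four parts, and any other node of $S\cup S'$ lies in at most two. The total count is therefore exactly eight, and all these bounds are attained. If $|S\cap S'|=1$, some part would share three nodes. Two cases remain:

- $S=S'$, and the four parts are in parallel between these two nodes.
- $S\cap S'=\emptyset$, and the four parts form a ring. Each part is a chain of blocks between its two shared nodes.

Suppose that $H$ is not a cycle of length at least four. In the first case, put $\{p,q\}=S$ and let $D$ be a component of $H-S$. In the second case, some block $J$ of one of the chains has at least three nodes. Let $p,q$ be its two nodes of attachment, and let $D$ be a component of $J-\{p,q\}$.

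In both cases three of the four channels avoid $D$, and for every $u\in D$ the nodes $p,q$ lie on a cycle of $H-u$. Each edge of $H-D$ lies on a path from $p$ to $q$ in $H-D$. Hence:

> (★★) For every $u\in D$, all edges of $H-D$ lie in one block of $H-u$.

Some node $u\in D$ is adjacent to $B$. If $D$ contains no terminal, then (★★) makes $B\cup\{u\}$ a base set, contrary to maximality. So $D$ contains a neighbor of a base $b$.

Since $\{p,q,b\}$ is not a cut, $D$ also meets $N(D_z)$ for some $z\ne b$. Choose two of the four transistors whose channels avoid $D$. Join $\{b,z\}$ to their bases by disjoint paths in $B_0$, and add $D_z$ to the path containing $z$. By (★), there are two nodes that separate the two channels and also meet a path inside $D$. One of them lies in $D$, which contradicts (★★).

Thus $H$ is an induced cycle, and $e_1,\dots,e_4$ are four different edges of it.

*Step 5: planarity.* Call disjoint sets $X,Y\subseteq B$ *interlaced* if there are four distinct nodes $h_1,\dots,h_4$, in cyclic order on $H$, with $h_1,h_3\in N(X)$ and $h_2,h_4\in N(Y)$. By Proposition 2.5, it suffices to show that no two disjoint connected subsets of $B$ are interlaced. We do this in three parts.

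(a) *Connected sets that each contain a base are not interlaced.* Otherwise the pair in (★) would be $\{h_1,h_3\}$ or $\{h_2,h_4\}$, say the former. This forces $N(X)=\{h_1,h_3\}$. But $N(X)$ contains the two adjacent ends of a channel.

(b) *We have $B=B_0$.* Let $z\in B_0$ not be a base, and suppose that $D_z$ and $B\setminus D_z$ are interlaced. Every base has a neighbor in one of the two open arcs between $h_1$ and $h_3$. Hence one arc contains neighbors of two bases $b,b'$, while the other meets $N(D_{z'})$ for some $z'\ne z$. Disjoint paths in $B_0$ from $\{z,z'\}$ to $\{b,b'\}$, extended by $D_z$ and $D_{z'}$, contradict (a).

So $D_z$ and $B\setminus D_z$ are not interlaced. The set $N(B\setminus D_z)$ has at least four nodes, so one of them, $h$, is outside $N(D_z)$.

Suppose $|N(D_z)|\ge3$, and let $p,q$ be its nodes nearest to $h$ on either side. The open arc between $p$ and $q$ that avoids $h$ is nonempty and misses $N(B\setminus D_z)$. Then $\{z,p,q\}$ is a cut, which is impossible. Hence $|N(D_z)|\le2$. As $\{z\}\cup N(D_z)$ is not a cut, $D_z=\{z\}$.

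(c) *No connected sets are interlaced.* An interlaced pair extends to a partition $(X,Y)$ of $B$ into connected sets. By (a), we may assume that $X$ contains all bases. Choose such a partition with $X$ minimal, and consider the two open arcs between $h_2$ and $h_4$.

As $B$ is 2-connected, at least two nodes $x\in X$ are adjacent to $Y$ and leave $X-x$ connected. If $X$ has a cut node, there is one in each of its end blocks. For such a node, $X-x$ and $Y\cup\{x\}$ are not interlaced: this follows from (a) if $x$ is a base, and from minimality otherwise.

So each of these two nodes is the only node of $X$ with a neighbor in one of the arcs. Every base has a neighbor in one of the arcs, so there are at most two bases. This is a contradiction. ∎

Conversely, each alternative excludes a feedback structure. In the third, the base is the middle terminal along the face, and disjoint paths in a disk preserve the middle position.

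### 3.2. Decomposition

**Definition 3.3.** A connected feedback-free circuit is *basic* if one of the following holds.

- **(B1)** All transistors have the same base, or there are none.
- **(B2)** There are at most three transistors, or all channels have the same ends.
- **(B3)** Every partition of the nodes into two sets connected in $G_0$ cuts at most two junctions.

A *split* partitions the elements of a circuit into two nonempty sides. It turns each side into a new circuit by adding one *virtual* element on the shared nodes. The two virtual elements are *twins*. We use two kinds of split.

- **(S2)** The sides share two nodes, and neither is a single resistor. The twins are resistors.
- **(S3)** The sides share three nodes, and each has at least two elements, including a transistor. The twins are transistors with the same base.

**Theorem 3.4.** *Let the graph of a feedback-free circuit be a block. Apply (S2) as long as possible, and then (S3) as long as possible. The bases of the twins can be chosen so that every resulting piece is basic. There are $O(m)$ pieces, the twins join them into a tree, and the decomposition is computable in polynomial time.*

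*The graph of each piece is a block. A piece with a virtual transistor contains a second transistor, and its graph is 3-connected or a triangle.*

*Proof.* In a split (S2), each side contains a path between the shared nodes. Thus both new circuits are feedback-free, and their graphs are blocks. When (S2) no longer applies, each graph is 3-connected or has at most three nodes.

Consider a split (S3) with shared set $S$. Every transistor is linked to $S$ within its own side. Linkages from opposite sides concatenate, so all these linkages take the base to the same node of $S$. Make this node the base of the twins. Then no feedback structure involves a twin as one of its two transistors.

Any other linkage can be shortened to use at most one edge of the virtual triangle. That edge can be replaced by a path through the opposite side which avoids the third node of $S$. Both new circuits are therefore feedback-free. Their graphs are again 3-connected or triangles, and each has at least two transistors.

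To count the pieces, give resistors weight one and transistors weight two during the first phase, and all elements weight one during the second. A split preserves the sum over all circuits of their weight minus two. Each new circuit has weight at least three, so there are $O(m)$ splits. They are found by enumerating the possible shared sets.

Now consider a final piece with at least four transistors. No other element has all its terminals among those of a transistor, since (S3) would split off these two elements. If $S$ is a three-node cut, each component of $G-S$ is adjacent to all of $S$, and so meets at least two elements. As (S3) does not apply, $S$ is not the terminal set of a transistor, and only one component contains transistor terminals.

Delete the other components and make $S$ a triangle of resistors. As above, the result is feedback-free and 3-connected. Nodes separated by a cut of the new graph are also separated by it in the old graph. We can therefore repeat this operation until we reach a graph $G^*$ with no three-node cut. Each component of $G-V(G^*)$ attaches to a triangle of $G^*$ that is not a transistor.

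Apply Theorem 3.2 to $G^*$. Its first two alternatives give (B1) and (B2). In the third, every triangle bounds a face, so a channel lies in no triangle except its own transistor. A set connected in $G_0$ therefore restricts to a set connected in $G^*$ minus the channels. In this plane graph all junctions lie on one facial cycle. A partition into two connected sets cuts at most two edges of a facial cycle, which gives (B3). ∎

## 4. Response of basic circuits

### 4.1. Incremental conductance

Part 1 of the next result is the determinant form of the Nielsen–Willson theorem. We include a proof because part 2 needs a variant of it. Part 2 says that a piece, seen from a virtual element, behaves like an element of the same kind.

**Proposition 4.1.** *Give each element of a connected feedback-free circuit a linear law in $\mathcal C$.*

1. *The nodal matrix $L$ is invertible. If all laws lie in $\mathcal C_K$, then $\|L^{-1}\|\le(mK)^{O(n)}$.*
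2. *Suppose that the circuit is a piece from Theorem 3.4 and $e$ is one of its virtual elements. Then the other elements, seen from the terminals of $e$, have a conductance matrix in $\mathcal C$.*

*Proof.* A *wedge* $(x;y,z)$ has center $x$, voltage edge $xy$ and current edge $xz$. Its matrix is $(\chi_x-\chi_z)(\chi_x-\chi_y)^\top$, where $\chi$ denotes unit vectors. A resistor is a wedge with $y=z$. A transistor law
$$\begin{pmatrix}g_1+h_1&-h_2\\-h_1&g_2+h_2\end{pmatrix}$$
is the sum of two junction resistors with weights $g_1,g_2>0$ and the wedges $(a;b,c)$, $(c;b,a)$ with weights $h_1,h_2\ge0$. We also allow one *extra* wedge $(b;a,c)$ or $(b;c,a)$, on a single transistor.

Contract $G$ to $k+1$ nodes and choose $k$ different wedges. Let $E$ and $E'$ be the reduced incidence matrices of their voltage and current edges, oriented away from the centers. We claim that $\det E\,\det E'\ge0$.

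This is clear for $k\le1$. Take a counterexample with $k$ minimal, and put $M=E^{-1}E'$, so that $\det M<0$. A proper principal minor of $M$ is the corresponding product for the graph in which the other voltage edges are contracted. It is therefore nonnegative. The same holds for $M^{-1}$, by contracting current edges. By Jacobi's complementary minor identity, all nonempty proper principal minors of $M$ vanish.

A shortest cycle in the directed graph of $M$ has no chord, and so gives a nonzero principal minor. Hence $M$ is a weighted cyclic permutation matrix. After renumbering, the current edge of wedge $i$ has the same ends as the voltage edge of wedge $i+1$.

The voltage edges form a tree, and each meets the next in cyclic order. Deleting any one leaves the others connected, so the tree is a star. Thus all wedges have the same center, and $z_i=y_{i+1}$.

Contract the edges $y_iz_i$ for $i\ge3$. We obtain three disjoint connected sets of $G$ that contain, respectively,
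$$\{x_1,x_2\},\qquad\{z_1,y_2\},\qquad\{y_1,z_2\}.$$
Different wedges of one transistor have different centers, so wedges 1 and 2 belong to different transistors. Their bases lie in different sets, whether or not one of them is the extra wedge. This is a feedback structure, and the claim follows.

By the Cauchy–Binet formula, $\det L$ is a polynomial in the weights with nonnegative coefficients. A spanning tree of $G_0$ contributes a positive term, which is at least $K^{1-n}$ for laws in $\mathcal C_K$. Cramer's rule gives part 1.

For part 2, the elements other than $e$ form a connected circuit on all nodes. The submatrix $L_0$ indexed by the nodes outside $e$ has positive determinant, by the same argument with the terminals of $e$ contracted. Let $Y$ be the conductance matrix in question, and let $Y_e$ be any matrix placed at $e$. Then
$$\det L=\det L_0\,\det(Y+Y_e).$$
If $e$ is a resistor, taking $Y_e=0$ gives $Y>0$.

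Let $e$ be a transistor. The coefficients of the two possible extra wedges on $e$ are $-Y_{12}\det L_0$ and $-Y_{21}\det L_0$. Hence $Y_{12},Y_{21}\le0$.

The coefficient of $(a;b,c)$ is $(Y_{12}+Y_{22})\det L_0$. By the last statement of Theorem 3.4, the other elements contain a path from $b$ to $c$ that avoids $a$. No transistor has base $a$, since all are linked to $e$. So each channel on this path can be replaced by two junctions, still avoiding $a$. The resulting path extends to a spanning forest of $G_0$ that uses no edge of $e$ and has two components, one containing $a$ and the other $b,c$. This forest makes the coefficient positive. The other column is symmetric. ∎

For $K$-regular laws, increments of $A$ are given by matrices $L$ as above. Therefore
$$\|v-v'\|\le(mK)^{O(n)}\,\|A(v)-A(v')\|.\tag{2}$$
The range of $A$ is closed by (2) and open by invariance of domain. So $A$ is a homeomorphism and the operating point exists uniquely. In particular, every regular law is a homeomorphism.

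**Remark 4.2.** Definition 2.1 is exactly the condition for uniqueness under all parameter values. Given a feedback structure, extend its paths to a spanning forest with three components. Give these edges unit conductance, using $h_1=h_2=1$ for a channel. Give unit weight to the two wedges of its transistors that are centered on the path containing neither base, and zero weight to everything else. Then $\det L=-1$. By continuity, $L$ is singular for some positive weights, and these correspond to laws (1) with linear junctions.

### 4.2. Computation

**Proposition 4.3.** *Let a basic circuit have $K$-regular laws that satisfy $\|F(0)\|\le\rho$, with $\rho\ge1$, and can be evaluated exactly in polynomial time. Its operating point can be computed to accuracy $\delta$ in time polynomial in $m$ and $\log(K\rho/\delta)$.*

*Proof.* By (2), the operating point is bounded by $(mK)^{O(n)}\rho$, and it suffices to make $A(v)$ small.

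*(B1).* Ground the common base. The increment matrices of $A$ have nonpositive off-diagonal entries, nonnegative column sums and diagonal entries at most $mK$. Thus $\mathrm{id}-A/(mK)$ is $\ell_1$-nonexpansive, and Proposition 2.6 applies.

*(B2).* Choose a channel $pq$, impose $v_p-v_q=t$, and merge its ends. The merged circuit is feedback-free and has $2K$-regular laws. Every transistor containing $p$ and $q$ has become a resistor. Let $h(t)$ be the current imbalance at $p$ when the merged circuit is solved.

Applying (2) to the original circuit and Proposition 4.1 to the merged one shows that $h$ is bi-Lipschitz, with constants $(mK)^{O(n)}$. It is therefore monotone, and bisection with approximate evaluations finds its zero. At most three nested bisections remove all transistors, which leaves case (B1).

*(B3).* Subtract $x/(2K)$ from each transistor law and place a resistor of conductance $1/(2K)$ on each junction. Let $F$ be the product of the modified transistor laws. Let $Z(j)$ be the junction voltages of the resulting resistor network when currents $j$ are drawn through the transistors. We must solve
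$$F^{-1}(j)-Z(j)=0.$$
Both terms can be evaluated to any precision by case (B1).

For $Y\in\mathcal C_{2K}$, the formula for a $2\times2$ inverse shows that $Y^{-1}$ is row diagonally dominant, with diagonal in $(0,2K]$. Increments of $-Z$ are given by the symmetric impedance matrix $W$ of a linear resistor network on $G_0$. Its diagonal also lies in $(0,2K]$.

Drive a unit current across junction $i$ in this linear network. By the maximum principle, all potentials lie in an interval of length $W_{ii}$. Almost every level in this interval partitions the nodes into two connected sets. By (B3), such a level cuts at most one junction besides $i$. Integrating over the levels gives
$$\sum_{k\ne i}|W_{ik}|\le W_{ii}.$$
Hence $\mathrm{id}-(F^{-1}-Z)/(4K)$ is $\ell_\infty$-nonexpansive, and Proposition 2.6 applies. A small residual makes $F(Z(j))-j$ small, and therefore $A(v)$ small. ∎

## 5. Response of feedback-free circuits

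The blocks of $G$ can be solved separately and their potentials then aligned. We therefore assume that $G$ is a block, apply Theorem 3.4, and root the tree of pieces.

Solving this tree by recursive calls would multiply the cost at every level. Instead, we represent each subtree by a small table and refine all tables together.

### 5.1. An error bound from signs

The *port* of a non-root piece $u$ is the virtual element whose twin lies in its parent. Write $(\hat x_u,\hat y_u)$ for the voltages and currents of that twin. Write $x_u$ for the voltages of the port and $-y_u$ for its currents.

A *state* $z$ lists the potentials in each piece, relative to a ground in that piece. It also lists the currents of the virtual elements and the values of all original scalar laws at these potentials. The operating point determines a state $z^\star$. This state satisfies Kirchhoff's current law in each piece and has $(x_u,y_u)=(\hat x_u,\hat y_u)$. By (2), $\log(1+\|z^\star\|)$ is polynomial in $\ell$.

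The *probes* of a port are the following linear forms:

- $x$ and $y$, for a resistor;
- $x_1,\ x_2,\ y_1,\ y_2$ and $y_1+y_2$, for a transistor.

For a probe $\lambda$ of the port of $u$, let $\lambda_u^\star$ be its value in $z^\star$.

**Lemma 5.1.** *Under Assumption 2.2, one can compute $\Gamma$, with $\log\Gamma$ polynomial in $\ell$, such that the following holds. Suppose that a state $z$ satisfies the current law in every piece up to $\delta$, and that every probe satisfies*
$$|\lambda(x_u,y_u)-\lambda(\hat x_u,\hat y_u)|\le\tfrac12\,|\lambda(\hat x_u,\hat y_u)-\lambda_u^\star|+\delta.\tag{3}$$
*Then $\|z-z^\star\|\le\Gamma\delta$.*

*Proof.* Put $\Delta=z-z^\star$. For each scalar law, the increments of voltage and current lie in the sector of slopes $[1/\kappa,\kappa]$. Fix the signs of these voltage increments and of the probe increments on the right of (3). Then the sector conditions, the current laws and (3) imply a system $M\Delta\le\delta\mathbf 1$, where $M$ is rational and has size polynomial in $\ell$.

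It suffices to show that these conditions with $\delta=0$ force $\Delta=0$. The polyhedron $\{M\Delta\le\mathbf 1\}$ is then bounded, and Cramer's rule bounds its vertices.

Call a pair $(x,y)$ *compatible* if $y=Yx$ for some $Y\in\mathcal C$. For a resistor, this means that $x$ and $y$ have the same sign. For a transistor, the conditions are as follows, up to exchanging the coordinates and negating the pair.

| signs of $(x_1,x_2)$ | condition on $y$ |
|---|---|
| $(0,0)$ | $y=0$ |
| $(+,0)$ | $y_2\le0<y_1+y_2$ |
| $(+,+)$ | $y_1+y_2>0$ |
| $(+,-)$ | $y_2<0<y_1$ |

Compatibility thus depends only on the signs of the probes. When $\delta=0$, condition (3) makes the probe increments on the two sides of each port have equal signs.

Proceed from the leaves. In a piece $u$, the increments of the original elements are compatible, and so are those of the twins of its children, by induction. By part 2 of Proposition 4.1, $(\Delta x_u,\Delta y_u)$ is compatible. Hence so is $(\Delta\hat x_u,\Delta\hat y_u)$.

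At the root all increments are compatible, so they vanish by part 1 of that proposition. The port increments of its children then vanish, and the same argument applies down the tree. ∎

### 5.2. Simultaneous bisection

First replace each scalar law by the piecewise linear interpolant of its rounded values on a sufficiently fine uniform grid. The new laws can be evaluated exactly. This at most doubles $\kappa$ and, by (2), moves the operating point by at most $\varepsilon/2$. We keep the same notation for the new circuit.

Fix a power of two $K\ge\kappa^2$, to be chosen below. All original laws are then $K$-regular.

**Meshes.** Let $\nu$ be the number of pieces. By (2), there is a power of two $\Theta=(mK)^{O(n)}$ with the following property. If the laws of a piece are $K$-regular and $\|F(0)\|\le2K\rho$, where $\rho\ge1$, then all voltages and currents at its operating point are at most $\Theta\rho/8$.

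Put $\rho_u=\Theta^{\nu+\operatorname{depth}(u)}$. Each probe has a *mesh*, which divides its range into closed dyadic intervals called *cells*. The range is $[-\rho_u,\rho_u]$ for a voltage probe and $[-\Theta\rho_u,\Theta\rho_u]$ for a current probe. Initially each range is divided at zero. A round consists of the next three steps.

**Upward pass.** We assign a $K$-regular law $\hat F_u$ to the twin of each port, starting from the leaves. Suppose that this has been done for the children of $u$.

Give the port of $u$ the law $x\mapsto K(x-\xi)$, and let $(x,y)$ be the resulting port variables. Then $\xi=x+y/K$. Define
$$\Phi_u(\xi)=y+x/K.$$
By Proposition 4.1, the increments of $\Phi_u$ have matrices
$$(Y+I/K)(I+Y/K)^{-1}=KI-(K-1/K)(I+Y/K)^{-1},\qquad Y\in\mathcal C.$$
The last inverse is nonnegative and has column sums at most one. So $\Phi_u$ is $K$-regular, and the constant does not deteriorate along the tree.

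Proposition 4.3 evaluates $\Phi_u$. It also evaluates $\Phi_u^{-1}(w)$, by using the port law $x\mapsto x/K-w$.

The voltage meshes define a *coarse grid*. For a transistor port, we refine it as follows. Along each coarse grid line, each current probe of $\Phi_u$ is monotone and $K$-Lipschitz. For every breakpoint $s$ of that probe's mesh, bisection finds a multiple of $K^{-2}$ with the following property: the probe is at most $s+2/K$ on one side of it and at least $s-2/K$ on the other. One side may be empty. Adding all these coordinates gives a *fine* product grid, whose size is polynomial in the size of the meshes. Consequently:

> (†) On a fine edge that lies on a coarse line, each current probe of $\Phi_u$ stays within $2/K$ of a single cell.

For a resistor port, the fine grid equals the coarse grid.

Next, choose rational values at the fine grid points that are within $1/K$ of $\Phi_u$ and satisfy $K$-regularity along grid edges. Given approximate evaluations, this is a feasible linear program. Let $\hat F_u$ be the linear or bilinear interpolant of these values. Extend it by $\hat F_u(x)=\hat F_u(\Pi x)+x-\Pi x$, where $\Pi$ projects onto the box of the grid. This law is $K$-regular and can be evaluated exactly.

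**Downward pass.** Solve the root piece with these laws. Suppose that the parent of $u$ has been solved, giving $\hat x_u$ and $\hat y_u=\hat F_u(\hat x_u)$. The *candidates* for $\xi$ are the fine grid points and $\Phi_u^{-1}(\hat y_u)$.

Solve piece $u$ for each candidate, with errors at most $1/K$ in the current law and in the probes used next. Select a solution for which, for every probe $\lambda$, the two numbers
$$\lambda(\hat x_u,\hat y_u)\qquad\text{and}\qquad\lambda(x_u+y_u/K,\ y_u+x_u/K)\tag{4}$$
lie within $5/K$ of a common cell. Mark one such cell for each probe. When all pieces are done, we have a state $z$.

**Refinement.** Bisect every marked cell whose length exceeds $K^{-2}$. The fine grids are discarded.

The ranges of the meshes are large enough. Since zero is a grid point, induction from the leaves gives $\|\hat F_u(0)\|\le\Theta^\nu$. Hence $\|\xi\|\le2\rho_u$ bounds all voltages and currents in piece $u$ by $\Theta\rho_u/8$. This keeps its current probes, and the voltages of its children, within their ranges. The same bound holds at the root.

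**Lemma 5.2.** *The selection in the downward pass is always possible.*

*Proof.* Let $Q$ be a coarse box containing $\hat x_u$. The laws $F_t=(1-t)\hat F_u+t\Phi_u$ are $K$-regular for $t\in[0,1]$. So $x(t)=F_t^{-1}(\hat y_u)$ is a continuous path that starts at $\hat x_u$.

If $x(1)\in Q$, take the candidate $\xi=x(1)$. Its voltages lie in the same cells as $\hat x_u$, and $\Phi_u(\xi)=\hat y_u$.

Otherwise $x(t)\in\partial Q$ for some $t$. For a resistor port, $\xi=x(t)$ is a grid point, and $\Phi_u(\xi)$ is within $1/K$ of $\hat y_u$. For a transistor port, $x(t)$ lies on a fine edge in $\partial Q$; let $\xi$ be an end of this edge. Then $\hat y_u=F_t(x(t))$ is within $1/K$ of a convex combination of values of $\Phi_u$ on the edge. By (†), each current probe of $\hat y_u$ and $\Phi_u(\xi)$ lies within $4/K$ of a common cell.

In all cases the remaining $1/K$ covers the numerical error. ∎

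*Proof of Theorem 2.3.* Existence and uniqueness were shown after (2).

Call a round *useful* if some marked cell $I$ satisfies
$$|I|>K^{-2}\qquad\text{and}\qquad\operatorname{dist}(\lambda_u^\star,I)\le2|I|.$$
For each probe and each length, at most six dyadic intervals satisfy the second inequality, and each is bisected at most once. There are at most $5\nu$ probes and $O(\nu\log(\Theta K))$ lengths. So there are $O(\nu^2\log(\Theta K))$ useful rounds. We run one round more than this bound.

In a round that is not useful, every marked cell satisfies
$$|I|\le K^{-2}+\tfrac12\operatorname{dist}(\lambda_u^\star,I).$$
By the selection rule (4), the state then satisfies (3) with $\delta=c(1+\|z\|)/K$, for an absolute constant $c$. Lemma 5.1 gives
$$\|z-z^\star\|\le c\Gamma(1+\|z\|)/K.$$
For $K\ge2c\Gamma$, it follows that
$$\|z-z^\star\|\le2c\Gamma(1+\|z^\star\|)/K.\tag{5}$$

In each round, align the potentials of adjacent pieces at one shared node, and take the potential of each node from one piece containing it. This gives a vector $v$ for the whole circuit. Return the one with the smallest residual $\|A(v)\|$.

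Neither $\Gamma$ nor the bound on $z^\star$ depends on $K$, and the original laws are $\kappa^2$-regular. By (5) and (2), the returned vector has error at most $2^{\operatorname{poly}(\ell)}/K$. So $\log K=\operatorname{poly}(\ell)+\log(2/\varepsilon)$ suffices.

Each mesh gains at most one breakpoint per round. Thus each round uses polynomially many linear programs and calls to Proposition 4.3. The data of each linear program are grid coordinates and values rounded to a fixed polynomial precision, so bit lengths do not accumulate along the tree. ∎

### 5.3. Multi-valued laws and examples

Because $\kappa$ enters only through its logarithm, ideal devices can be reached by regularization. The required bound on the solutions is a form of the no-gain property [19].

**Corollary 5.3.** *Consider a connected feedback-free circuit with the following elements.*

- *Each resistor either is a source $y=gx-s$ with rational $s$ and $g>0$, or has a maximal monotone law through the origin.*
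- *Each transistor has the form (1) with rational $\alpha_F,\alpha_R\in[0,1)$. Its two junctions share one maximal monotone law through the origin.*

*Suppose that the resolvents of these laws can be evaluated in polynomial time, for any rational stepsize and precision. Then, in time polynomial in the input length and $\log(1/\varepsilon)$, one can find potentials and currents that satisfy the current law up to $\varepsilon$ and lie within $\varepsilon$ of the graph of every scalar law. If the graphs are piecewise linear, with explicitly listed rational pieces, an exact operating point can be computed in polynomial time.*

*Proof.* Replace the graph of each scalar law, other than the sources, by its image under
$$(x,y)\mapsto(x+y/\kappa,\ y+x/\kappa).$$
The new law is $\kappa$-regular, passes through the origin, and is evaluated by one resolvent. For large $\kappa$, Assumption 2.2 holds. We bound the resulting operating point independently of $\kappa$.

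Fix a level $t$ different from all potentials. Consider an element, other than a source, with terminals on both sides of $t$. The total current entering it through the terminals above $t$ is positive. For a resistor this is clear. For a transistor with only $a$ above $t$, we have $x_1>\max(0,x_2)$, so $y_1\ge(1-\alpha_R)f(x_1)>0$. If only $b$ is above $t$, then $x_1,x_2<0$, so $-y_1-y_2>0$. The other cases are symmetric.

Integrating over $t$ shows that these elements absorb nonnegative power. Tellegen's theorem then gives $\sum x(gx-s)\le0$, summed over the sources. This bounds the source voltages and currents.

By the current law, every level between the extreme potentials is crossed by a source, which bounds the potentials. The source currents also bound the current across each level, and hence all terminal currents. Inverting the matrix in (1) bounds the junction currents. All these bounds have polynomial bit length and do not depend on $\kappa$.

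The regularized operating point is therefore within $2^{\operatorname{poly}}/\kappa$ of the original graphs, and Theorem 2.3 gives the first claim.

For piecewise linear graphs, choose for each law a closed piece within $\varepsilon$ of the computed point. Together with Kirchhoff's laws, these pieces define a rational linear system that is satisfied up to $2^{\operatorname{poly}}\varepsilon$. An infeasible rational system has violation at least $2^{-\operatorname{poly}}$. So for a suitable $\varepsilon$ of polynomial bit length the system is feasible, and linear programming solves it. ∎

**Example 5.4.** The following topologies are feedback-free, so the results apply to them under the stated assumptions on the laws.

1. Every circuit with one transistor. This includes the common-emitter amplifier of [5].
2. Every cascade of single-transistor stages in which consecutive stages share only ground and one signal node. Two nodes separate any two transistors, so there is no linkage.
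3. A $3\times k$ grid of resistors with transistors on any of its columns and all bases in the middle row. Every linkage between two columns follows the rows. Here any two transistors are linked, so two-node cuts cannot separate them.

## 6. Conclusion

The topological condition that guarantees a unique operating point for all parameter values also makes that point computable in polynomial time, under the assumptions of Theorem 2.3. Behind this is a rigid structure. After splitting along cuts of at most three nodes, a piece either is diagonally dominant in its voltages, is diagonally dominant in its currents, or becomes monotone once at most three voltages are fixed. The pieces can then be combined using only the signs of their port increments.

It remains open whether a practical splitting method can exploit this decomposition. Other natural questions concern circuits with few feedback structures, and circuits with capacitors and inductors.
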